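\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{theorem}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lm}[thm]{Lemma}
\newtheorem{pr}[thm]{Proposition}
\newtheorem{df}[thm]{Definition}
\newtheorem{cor}[thm]{Corollary}
{\theorembodyfont{\upshape}
\newtheorem{rmk}[thm]{Remark}
\newtheorem{examp}[thm]{Example}
}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Epi}{\operatorname{Epi}}
\newcommand{\cof}{\operatorname{cof}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pf}{\noindent\textbf{Proof. }}
\newcommand{\epf}{\hfill$\square$\bigskip}

\begin{document}

\begin{center}
\textbf{THE THEOREMS OF MAZUR AND ASPLUND\\ FOR CONVEX SET-VALUED MAPS}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\noindent{\small \textbf{Abstract:} We study the generic differentiability, with respect to the Hausdorff distance, of cone-convex set-valued maps from a Banach space to $\R^m$. Mazur's theorem holds exactly for $m\leq3$; for $m\geq4$ such a map may have no subgradient at any point. Asplund's theorem holds on $\ell^p$ exactly when $m\leq3$ and $m<2p-1$, so it fails for maps from a Hilbert space to $\R^3$. We deduce that, on separable spaces, the exact sum rule holds at generic points if and only if $m\leq3$.}

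\section{Introduction}

The question behind this work is whether a convex set-valued map has a derivative, or at least a subgradient, at most points of its domain. For continuous convex functions the answer is classical (see \cite{Ph}). They are generically G\^{a}teaux differentiable on separable Banach spaces, by Mazur's theorem. They are generically Fr\'{e}chet differentiable on Asplund spaces, a class which contains all reflexive spaces.

With set optimization in view, Durea and Strugariu \cite{DS} defined a Fr\'{e}chet subdifferential of a set-valued map by means of the Hausdorff excess. Durea and Florea \cite{DF} developed its calculus. They proved a conic R\aa dstr\"{o}m cancellation law, treated cone-convex maps with sequentially cone-compact values, and obtained scalarized sum rules, including one for a limiting subdifferential on Asplund spaces. Their subgradients are operators into the output space, and we shall see that these exist densely only when the map translates a fixed set. We therefore allow derivatives and subgradients to take values in the space of differences of convex sets. This is the approach of Banks and Jacobs \cite{BJ}, based on the embedding of R\aa dstr\"{o}m and H\"{o}rmander \cite{Ra,Ho}; for the conic embedding, see \cite{DF3}.

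For the convex maps of \cite{DF}, acting from a Banach space $X\neq\{0\}$ to $\R^m$, we prove the following, whatever the ordering cone.
\begin{itemize}
\item If $m\leq3$ and $X$ is separable, then every such map is generically G\^{a}teaux differentiable (Theorem \ref{mazur}). If $m\geq4$, then some map has no subgradient at any point (Theorem \ref{four}).
\item Let $m\in\{2,3\}$ and $q=(m+1)/2$. If the modulus of asymptotic uniform smoothness of $X$ is $o(t^q)$, then every such map is generically Fr\'{e}chet differentiable (Theorem \ref{asplund}). If there is a noncompact operator from $X$ to $\ell^q$, then some map is nowhere Fr\'{e}chet differentiable (Theorem \ref{rough}).
\end{itemize}
This decides the problem for $c_0$, $\ell^p$ and $L^p$, critical exponents included (Corollary \ref{table}). In particular, the Asplund property is no longer the relevant condition. For maps into $\R^3$, generic Fr\'{e}chet differentiability holds on $\ell^3$ and fails on $\ell^2$.

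The known theorems on convex operators, such as those of Borwein \cite{Bo} and Kirov \cite{Ki}, do not apply here. They use order properties of the target which spaces of continuous functions lack, as the nowhere differentiable convex operator $t\mapsto|t-\cdot|\in C[0,1]$ shows. Theorems on saddle functions (see \cite{VZ}) give differentiability of the scalarizations for most pairs (point, functional), while we need one point that works for all functionals. The Rademacher theorems of Daniilidis and Quincampoix \cite{DQ} concern the graphical derivative, a different notion. When $X=\R$, our problem is close, by polarity, to the study of segments on convex surfaces by Larman and Rogers \cite{LR} and by Pavlica and Zaj\'{\i}\v{c}ek \cite{PZ}. In that case our arguments adapt the Morse--Sard theorem and Whitney's example \cite{Wh}, and we claim no novelty for that mechanism. The main new results are Theorems \ref{asplund} and \ref{rough}. An interplay between asymptotic smoothness and the dimension of the target is known, with other exponents, for single-valued Lipschitz maps \cite{LPT}.

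The second section fixes the class of maps and the notion of derivative. The third section contains the positive results, and the fourth shows that they are sharp. The last section applies them to the sum rule.

\bigskip

As for notation, $X$ is a nonzero real Banach space, $D_X$ and $S_X$ are its closed unit ball and unit sphere, and $B(x,r)$ is an open ball. We write $B(X,Y)$ for the bounded linear operators and $\cof X$ for the family of closed subspaces of finite codimension. The space $Y=\R^m$ is Euclidean and is identified with its dual. We put $e(A,B)=\sup_{a\in A}d(a,B)$ and $t_+=\max\{t,0\}$, and $\partial f$ is the subdifferential of a convex function $f$. A property is generic if it holds outside a meager set.

\section{Preliminaries}

Throughout, $K\subset Y$ is a pointed closed convex cone, possibly $\{0\}$. Its dual cone $K^+$ has nonempty interior, and we set $\Sigma=K^+\cap S_Y$. Let $U\subset X$ be nonempty, open and convex. For $F:U\rightrightarrows Y$ put $\Epi F(x)=F(x)+K$. The three properties below are those used in \cite{DF}.

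\begin{df}
A map $F:U\rightrightarrows Y$ with nonempty values is called admissible if:

(i) it is upper $K$-convex, that is, $\lambda F(x)+(1-\lambda)F(x')\subset F(\lambda x+(1-\lambda)x')+K$ for $x,x'\in U$ and $\lambda\in(0,1)$;

(ii) it is lower continuous, that is, $\{x\in U\mid F(x)\cap V\neq\emptyset\}$ is open for every open $V\subset Y$;

(iii) its values are $K$-sequentially compact, that is, for every $(y_n)\subset F(x)$ there is $(k_n)\subset K$ such that a subsequence of $(y_n-k_n)$ converges to a point of $F(x)$.
\end{df}

A Hausdorff continuous map with convex graph and nonempty compact values is admissible for every $K$. If $F$ is admissible, then $\Epi F(x)$ is convex by (i) and closed by (iii) (see \cite{DF2}). The scalarizations of $F$ are
\[
f_v(x)=\inf\{\langle v,y\rangle\mid y\in F(x)\},\qquad v\in K^+.
\]

\begin{lm}\label{basic}
Let $F$ be admissible.

(i) The infimum above is attained, and $v\mapsto f_v(x)$ is continuous on $K^+$.

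(ii) The functions $f_v$, $v\in\Sigma$, are convex. Near each point of $U$ they are uniformly bounded and have a common Lipschitz constant.

(iii) For $x\in U$ and $z\in Y$,
\begin{equation}\label{dist}
d(z,\Epi F(x))=\max_{v\in\Sigma}\left(f_v(x)-\langle v,z\rangle\right)_+.
\end{equation}
\end{lm}

\pf (i) Let $v_n\to v$ in $K^+$ and $y_n\in F(x)$. Along a subsequence, $y_n-k_n\to y\in F(x)$ with $k_n\in K$, so
\[
\langle v_n,y_n\rangle\geq\langle v_n,y_n-k_n\rangle\to\langle v,y\rangle.
\]
Taking $v_n=v$ and a minimizing sequence gives attainment. Taking for $y_n$ a minimizer of $v_n$ gives lower semicontinuity in $v$. An infimum of linear functions is also upper semicontinuous.

(ii) Convexity follows from upper $K$-convexity. Fix $\bar y\in F(\bar x)$. By lower continuity, $f_v\leq\|\bar y\|+1$ for all $v\in\Sigma$ on a ball around $\bar x$. The inequality $f_v(x)\geq2f_v(\bar x)-f_v(2\bar x-x)$ and (i) give a uniform lower bound there. Uniformly bounded convex functions on a ball have a common Lipschitz constant on a smaller ball.

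(iii) This is the dual formula for the distance to a convex set, since only the elements of $K^+$ are bounded below on $\Epi F(x)$.\epf

Define $\sigma_F:U\to C(\Sigma)$ by $\sigma_F(x)(v)=f_v(x)$. Sums of admissible maps are admissible, and $\sigma_{F+G}=\sigma_F+\sigma_G$. By (\ref{dist}),
\begin{equation}\label{exc}
e(\Epi G(x'),\Epi F(x))=\max_{\Sigma}\left(\sigma_F(x)-\sigma_G(x')\right)_+.
\end{equation}
Thus $\|\sigma_F(x)-\sigma_F(x')\|_\infty$ is the Hausdorff distance between $\Epi F(x)$ and $\Epi F(x')$. In other words, $\sigma_F$ is $\Epi F$ read through the R\aa dstr\"{o}m--H\"{o}rmander embedding.

\begin{df}
An admissible map $F$ is Fr\'{e}chet (G\^{a}teaux) differentiable at $x$ if $\sigma_F$ is so. Its R\aa dstr\"{o}m subdifferential at $x$ is
\[
\partial_RF(x)=\{\Lambda\in B(X,C(\Sigma))\mid\sigma_F(x')\geq\sigma_F(x)+\Lambda(x'-x),\ \forall x'\in U\}.
\]
\end{df}

At a point of G\^{a}teaux differentiability, $\partial_RF(x)$ consists of the derivative alone. Differentiability can also be expressed without the embedding. For a function $g$ write $\Delta g(x,h)=g(x+h)+g(x-h)-2g(x)$, and put
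\[
\omega(x,h)=\max_{v\in\Sigma}\Delta f_v(x,h)=e\big(2\Epi F(x),\ \Epi F(x+h)+\Epi F(x-h)\big).
\]
Both $\Delta f_v(x,\cdot)$ and $\omega(x,\cdot)$ are convex, nonnegative and vanish at $0$. Hence $\Delta f_v(x,rh)/r$ and $\omega(x,rh)/r$ are nondecreasing in $r>0$.

\begin{lm}\label{crit}
An admissible map is Fr\'{e}chet differentiable at $x$ iff $\omega(x,h)=o(\|h\|)$. It is G\^{a}teaux differentiable at $x$ iff $\omega(x,rh)=o(r)$ for every $h$ in a dense subset of $X$.
\end{lm}

\pf Both conditions are clearly necessary. If the second holds, then it holds for all $h$ by Lemma \ref{basic} (ii). Each $f_v$, $v\in\Sigma$, then has a G\^{a}teaux derivative $x_v^*$ at $x$. These derivatives are uniformly bounded, and
\[
0\leq f_v(x+h)-f_v(x)-x_v^*(h)\leq\Delta f_v(x,h)\leq\omega(x,h).
\]
So $v\mapsto x_v^*(h)$ is a uniform limit of continuous difference quotients, and $(\Lambda h)(v)=x_v^*(h)$ defines $\Lambda\in B(X,C(\Sigma))$. The same estimate proves both sufficiency statements.\epf

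The Fr\'{e}chet subdifferential $\widehat\partial F(x)$ of \cite{DS,DF} consists of those $T\in B(X,Y)$ for which $e(\Epi F(x+h),\Epi F(x)+Th)=o(\|h\|)$. By (\ref{exc}) and convexity, this means that
\begin{equation}\label{op}
v\circ T\in\partial f_v(x),\quad\forall v\in K^+
\end{equation}
(compare \cite[Proposition 3.5]{DF}). So $\widehat\partial F(x)$ is the part of $\partial_RF(x)$ that is linear in $v$. The next observation explains why we use the larger set.

\begin{pr}
Let $F$ be admissible and $x_0\in U$. If $\widehat\partial F(x)\neq\emptyset$ for a dense set of $x\in U$, then there is $g:U\to Y$ such that $\Epi F(x)=g(x)+\Epi F(x_0)$ on $U$.
\end{pr}

\pf The operators in (\ref{op}) are locally uniformly bounded, because $\Sigma$ spans $Y$. Taking weak$^*$ cluster points in $(X^*)^m$, we see that (\ref{op}) has a solution $T$ at every $x\in U$. Let $v,w\in K^+$. On a segment in $U$, the Lipschitz function $f_{v+w}-f_v-f_w$ then has derivative zero wherever its three terms are differentiable, so it is constant. Thus $v\mapsto f_v(x)-f_v(x_0)$ is additive and positively homogeneous on $K^+$. It is therefore of the form $\langle v,g(x)\rangle$, and (\ref{dist}) gives the conclusion.\epf

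\section{Generic differentiability}

We begin with G\^{a}teaux differentiability. The first lemma is a known form of the Morse--Sard theorem at the critical smoothness (compare \cite{Ba}); we include its short proof.

\begin{lm}\label{sard}
Let $E\subset\R^2$ and let $\phi:E\to\R$ satisfy $|\phi(z)-\phi(z')|\leq C\|z-z'\|^2$ on $E$. Then $\phi(E)$ is Lebesgue null.
\end{lm}

\pf We may assume that $E$ is bounded and, extending $\phi$ by continuity, compact. The points of $E$ which are not density points can be covered by discs whose squared radii have arbitrarily small sum. So their image is null.

Fix $n\geq1$ and a density point $z$. There is $r(z)\in(0,1)$ such that, for $z'\in E\cap B(z,5r(z))$, every point of $[z,z']$ lies within $\|z'-z\|/n$ of $E$. We can then pass from $z$ to $z'$ inside $E$ in $n$ steps of length at most $3\|z'-z\|/n$, whence
\[
|\phi(z')-\phi(z)|\leq9Cn^{-1}\|z'-z\|^2.
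\]
By Vitali's lemma there are disjoint discs $B(z_k,r(z_k))$ whose fivefold enlargements cover the density points. The image of these points has outer measure at most $450Cn^{-1}\sum_kr(z_k)^2$. The sum is bounded by the area of the $1$-neighborhood of $E$, and we let $n\to\infty$.\epf

\begin{thm}\label{mazur}
Let $m\leq3$ and let $X$ be separable. Every admissible map $F:U\rightrightarrows\R^m$ is G\^{a}teaux differentiable outside a meager set. If $\dim X<\infty$, this set is also Lebesgue null.
\end{thm}

\pf Suppose first that $X=\R$. We show that the set of $t$ at which some $f_v$ is not differentiable is null. By homogeneity in $v$, it is a countable union of sets $N$ of the following kind. An index $i$, a sign and rationals $a<b$ are fixed, and for each $t\in N$ there is $v_t\in K^+$ whose $i$-th coordinate is $\pm1$, with the fixed sign, such that $[a,b]\subset\partial f_{v_t}(t)$.

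Choose $y_t\in F(t)$ with $\langle v_t,y_t\rangle=f_{v_t}(t)$. For $t<t'$ in $N$,
\[
\langle v_t,y_{t'}-y_t\rangle\geq f_{v_t}(t')-f_{v_t}(t)\geq b(t'-t),
\]
and similarly $\langle v_{t'},y_t-y_{t'}\rangle\geq a(t-t')$. Adding, we get
\[
\langle v_t-v_{t'},y_{t'}-y_t\rangle\geq(b-a)(t'-t).
\]
Let $P:\R^m\to\R^{m-1}\subset\R^2$ delete the $i$-th coordinate, and put $z_t=P(y_t-v_t)$. The $i$-th coordinate of $v_t-v_{t'}$ vanishes, so
\[
\|z_{t'}-z_t\|^2\geq4\langle P(v_t-v_{t'}),P(y_{t'}-y_t)\rangle\geq4(b-a)(t'-t).
\]
Lemma \ref{sard}, applied to $z_t\mapsto t$, shows that $N$ is null.

In the general case, for $h\neq0$ and $n\geq1$, consider
\[
N_{h,n}=\Big\{x\in U\mid\lim_{r\downarrow0}\omega(x,rh)/r\geq1/n\Big\}.
\]
This set is closed in $U$, since a decreasing limit of continuous functions is upper semicontinuous. If all the $f_v$ are differentiable at $x$ along $h$, then $\omega(x,rh)=o(r)$ by Dini's theorem on $\Sigma$. By the first part, $N_{h,n}$ therefore meets every line parallel to $h$ in a null set. So it is nowhere dense and, when $\dim X<\infty$, null by Fubini's theorem. Let $h$ run through a countable dense set and apply Lemma \ref{crit}.\epf

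The cone compactness of the values cannot be replaced by closedness and cone boundedness.

\begin{examp}
Let $K=K^+=\{y\in\R^3\mid y_3\geq(y_1^2+y_2^2)^{1/2}\}$ and $v_s=(\cos s,\sin s,1)$. For $t\in(0,1)$ put
\[
F(t)=\{y\in K\mid\langle v_s,y\rangle\geq|t-s|,\ \forall s\in[0,1]\}.
\]
This map is lower continuous, has convex graph, and its values are closed subsets of $K$. Given $s$ and $\eps>0$, the point $(0,0,|t-s|+\eps)+C(-\cos s,-\sin s,1)$ lies in $F(t)$ for large $C$. Hence $f_{v_s}(t)=|t-s|$, and at every $t$ some scalarization is not differentiable.
\end{examp}

We turn to Fr\'{e}chet differentiability. The modulus of asymptotic uniform smoothness of $X$ is (see \cite{JLPS})
\[
\bar\rho_X(t)=\sup_{x\in S_X}\ \inf_{Z\in\cof X}\ \sup_{h\in D_Z}\|x+th\|-1.
\]
It does not increase on passing to a closed subspace. The plan is to show that a failure of Fr\'{e}chet differentiability of $F$ forces second differences of order $r^{(m+1)/2}$ in one of the countably many real functions
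\[
\Phi_R(x)=\int_{\|z\|=R}d(z,\Epi F(x))^2\,d\mathcal H^{m-1}(z),\qquad R=1,2,\dots,
\]
and that asymptotic smoothness forbids this on a ball. The same exponent appears in Vitale's comparison of the Hausdorff and $L^1$ distances between convex bodies \cite{Vi}.

\begin{lm}\label{aver}
Suppose that an admissible map $F$ is G\^{a}teaux but not Fr\'{e}chet differentiable at $x$. Then there are integers $R,n\geq1$ such that $B(x,2/n)\subset U$ and
\begin{equation}\label{lower}
\sup_{h\in D_Z}\Delta\Phi_R(x,rh)\geq\frac1n\,r^{(m+1)/2},\qquad\forall r\in(0,1/n),\ \forall Z\in\cof X.
\end{equation}
\end{lm}

\pf Fix $r_0\in(0,1)$ such that $\sigma_F$ is Lipschitz on $B(x,r_0)\subset U$. By Lemma \ref{crit},
\[
4\eps:=\lim_{r\downarrow0}\ \sup_{h\in D_X}\omega(x,rh)/r>0.
\]
Let $Z\in\cof X$. The unit ball of $X/Z$ lies in the convex hull of finitely many points of norm less than $2$. Lifting them, we get a compact set $C\subset2D_X$ with $D_X\subset C+3D_Z$. For $w\in C$, $h\in D_Z$ and small $r$,
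\[
\omega(x,r(w+3h))\leq\tfrac12\omega(x,2rw)+\tfrac12\omega(x,6rh).
\]
The first term on the right is $o(r)$ uniformly on $C$, by G\^{a}teaux differentiability and the Lipschitz property. Hence $\lim_{r\downarrow0}\sup_{h\in D_Z}\omega(x,rh)/r\geq4\eps/3$. By monotonicity in $r$, the sets
\[
W(r,Z)=\Big\{v\in\Sigma\mid\sup_{h\in D_Z}\Delta f_v(x,rh)>\eps r\Big\},\qquad0<r<r_0,\ Z\in\cof X,
\]
are nonempty, and they decrease when $r$ and $Z$ do. Since $\Sigma$ is compact, their closures have a common point $\bar v$.

Take $\bar y\in F(x)$ with $\langle\bar v,\bar y\rangle=f_{\bar v}(x)$, an integer $R\geq\|\bar y\|+1$, and $\lambda\geq1$ such that $\bar z=\bar y-\lambda\bar v$ has norm $R$. Write $g_z=d(z,\Epi F(\cdot))$. By (\ref{dist}), each $g_z$ is convex, and
\[
g_{\bar z}(x)=\lambda=f_{\bar v}(x)-\langle\bar v,\bar z\rangle.
\]
Given $r$ and $Z$, choose $v\in W(r,Z)$ so close to $\bar v$ that $f_v(x)-\langle v,\bar z\rangle>\lambda-\eps r/4$. Then choose $h\in D_Z$ with $\Delta f_v(x,rh)>\eps r$. Formula (\ref{dist}) gives $\Delta g_{\bar z}(x,rh)\geq\eps r/2$, whence
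\[
\Delta(g_{\bar z}^2)(x,rh)\geq2\lambda\,\Delta g_{\bar z}(x,rh)\geq\eps r.
\]

The function $\psi(z)=\Delta(g_z^2)(x,rh)$ is nonnegative on $\R^m$. The squared distance to a closed convex set has a $2$-Lipschitz gradient, so $\nabla\psi$ is $8$-Lipschitz. Consequently,
\[
0\leq\psi\big(z-\tfrac18\nabla\psi(z)\big)\leq\psi(z)-\tfrac1{16}\|\nabla\psi(z)\|^2,
\]
which shows that $\sqrt\psi$ is $2$-Lipschitz. As $\psi(\bar z)\geq\eps r$, we get $\psi\geq\eps r/4$ on $B(\bar z,\sqrt{\eps r}/4)$. This ball meets the sphere of radius $R$ in a set of measure at least $c\,r^{(m-1)/2}$, where $c>0$ does not depend on $r$ or $Z$. Integrating $\psi$ over the sphere yields (\ref{lower}) for large $n$.\epf

\begin{lm}\label{walk}
Let $q\geq1$ and $\bar\rho_X(t)=o(t^q)$ as $t\downarrow0$. Let $\Phi$ be a bounded function on $B(x_0,3\delta)$, and let $c>0$. Then there are $x$ with $\|x-x_0\|\leq2\delta$, $r\in(0,\delta)$ and $Z\in\cof X$ such that $\Delta\Phi(x,rh)<cr^q$ for all $h\in D_Z$.
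\end{lm}

\pf Assume that $x_0=0$ and that the assertion is false. Given $\eta>0$, choose $r\in(0,\delta)$ such that $\eta r^q\leq\delta$ and $\bar\rho_X(t)<\eta\delta^{q-1}t^q$ for $0<t\leq r/\delta$. If $\delta\leq\|x\|\leq2\delta$, there is $Z\in\cof X$ with
\[
\|x\|\leq\|x\pm rh\|\leq\|x\|+\eta r^q,\qquad\forall h\in D_Z.
\]
The upper bound comes from the definition of $\bar\rho_X(r/\|x\|)$. The lower bound is obtained by intersecting $Z$ with the kernel of a functional norming $x$. By our assumption, one of these points $x'=x\pm rh$ satisfies $\Phi(x')\geq\Phi(x)+cr^q/2$.

Starting from a point of norm $\delta$, we can repeat this step $\lfloor\delta/(\eta r^q)\rfloor\geq\delta/(2\eta r^q)$ times. In the process $\Phi$ increases by at least $c\delta/(4\eta)$. For small $\eta$ this contradicts the boundedness of $\Phi$.\epf

\begin{thm}\label{asplund}
Let $m\leq3$, and suppose that $X$ has an equivalent norm for which $\bar\rho_X(t)=o(t^{(m+1)/2})$. Then every admissible map $F:U\rightrightarrows\R^m$ is Fr\'{e}chet differentiable on a dense $G_\delta$ subset of $U$.
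\end{thm}

\pf We use the given norm. The sets
\[
N_\eps=\Big\{x\in U\mid\lim_{r\downarrow0}\ \sup_{h\in D_X}\omega(x,rh)/r\geq\eps\Big\}
\]
are closed in $U$, by Lemma \ref{basic} (ii) and monotonicity in $r$. By Lemma \ref{crit}, it suffices to prove that none of them contains a ball. Suppose that one does. After a translation and a restriction, $U=N_\eps$ is a ball centered at $0$ on which $\sigma_F$ is Lipschitz.

We first reduce to the separable case. Construct nonzero separable closed subspaces $X_1\subset X_2\subset\cdots$ as follows. For each $x$ in a countable dense subset of $X_k\cap U$, and each rational $r>0$ with $x+rD_X\subset U$, put into $X_{k+1}$ a vector $h\in D_X$ with $\omega(x,rh)\geq\eps r/2$. By the Lipschitz property, the restriction of $F$ to the closure of $\bigcup_kX_k$ is nowhere Fr\'{e}chet differentiable. So we may assume that $X$ is separable and that $F$ is nowhere Fr\'{e}chet differentiable.

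By Theorem \ref{mazur} and Lemma \ref{aver}, a generic $x\in U$ satisfies (\ref{lower}) for some pair $(R,n)$. By Baire's theorem, one pair serves for a dense subset of a ball $B(x_0,3\delta)\subset U$, and we may take $\delta<1/n$. By (\ref{dist}), $\Phi_R$ is bounded and Lipschitz on $U$. Hence (\ref{lower}) holds at every point of that ball. This contradicts Lemma \ref{walk} with $c=1/(2n)$.\epf

\section{Nowhere differentiable maps}

All the maps in this section are Lipschitz for the Hausdorff distance, and have convex graph and nonempty compact values. We call such maps \emph{strongly admissible}. They come from the following construction.

\begin{lm}\label{env}
Let $m\geq2$, let $Q\subset\R^{m-1}$ be the closed ball of radius $\varrho$ centered at $0$, and let $(u_i)_{i\in I}\subset Q$. Let $(b_i)_{i\in I}$ be uniformly bounded convex functions on $U$ with a common Lipschitz constant. Then there are a strongly admissible $F:U\rightrightarrows\R^m$ and a continuous map $v:Q\to K^+\setminus\{0\}$ such that the functions $\varphi_u=f_{v(u)}+\|u\|^2$ satisfy
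\begin{equation}\label{sand}
b_i(x)-4\varrho\|u-u_i\|\leq\varphi_u(x)\leq\sup_{j\in I}\big(b_j(x)-\|u-u_j\|^2\big)
\end{equation}
for all $x\in U$, $u\in Q$ and $i\in I$.
\end{lm}

\pf The function $H(x,w)=\sup_j\big(b_j(x)+2\langle w,u_j\rangle-\|u_j\|^2\big)$ is convex and Lipschitz on $U\times Q$, and is bounded above by some $M$. So
\[
F_0(x)=\{(w,t)\in Q\times\R\mid H(x,w)\leq t\leq M\}
\]
is strongly admissible. There is an invertible matrix $A$ such that $v(u):=A(-2u,1)\in K^+$ for all $u\in Q$. Indeed, send the last basis vector to a nonzero interior point of $K^+$, and the others to short vectors completing it to a basis. For $F=(A^{\top})^{-1}F_0$ we have
\[
\varphi_u(x)=\min_{w\in Q}\big(H(x,w)-2\langle u,w\rangle+\|u\|^2\big).
\]
The choice $w=u$ gives the upper bound. The expression to be minimized is at least $b_i(x)+2\langle w,u_i-u\rangle+\|u\|^2-\|u_i\|^2$, which gives the lower bound.\epf

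\begin{thm}\label{four}
Let $m\geq4$. For every $X$ and every $K$ there is a strongly admissible map $F:B(0,1)\rightrightarrows\R^m$ with $\partial_RF(x)=\emptyset$ for all $x$. In particular, $F$ is nowhere G\^{a}teaux differentiable.
\end{thm}

\pf We use a Cantor set of Whitney's type. Fix a bijection $\kappa:\{0,\dots,7\}\to\{0,1\}^3$. For $s=\sum_{k\geq1}a_k8^{-k}\in[0,1)$, in its standard expansion, put
\[
\gamma(s)=9\sum_{k\geq1}(2/5)^k\kappa(a_k)\in\R^3\subset\R^{m-1}.
\]
Then $\|\gamma(s)\|<11$, and $\gamma$ is continuous at every $s$ which is not a dyadic rational. If $s$ and $s'$ first differ in the $k$-th digit, then some coordinate of $\gamma(s)-\gamma(s')$ has modulus at least $3(2/5)^k$. Hence
\[
\|\gamma(s)-\gamma(s')\|^2\geq9(4/25)^k\geq8^{1-k}\geq|s-s'|.
\]

Take $a\in\R^3$ of norm $24$. For $i=(s,l)\in I=[0,1)\times\{0,1\}$ put $u_i=\gamma(s)+la$ and $t_i=s+l/3$. Then $\|u_i-u_j\|^2\geq|t_i-t_j|$ for all $i,j\in I$. Choose $x^*\in X^*$ of norm $1/3$, so that $\tau(x)=2/3+x^*(x)\in(1/3,1)$ on $B(0,1)$. Apply Lemma \ref{env} with $b_i=|\tau-t_i|$ and $\varrho=35$. For $u=u_i$, both bounds in (\ref{sand}) equal $b_i$, so $\varphi_{u_i}=|\tau-t_i|$.

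Fix $x$. At least one of $\tau(x)$ and $\tau(x)-1/3$ is not a dyadic rational. Thus $\tau(x)=t_{(s,l)}$ for some $s\in(0,1)$ at which $\gamma$ is continuous. For $s'\neq s$ and $v'=v(u_{(s',l)})$, the function $f_{v'}$ has derivative $\operatorname{sign}(s-s')x^*$ at $x$. Any $\Lambda\in\partial_RF(x)$ must therefore satisfy
\[
(\Lambda h)\big(v'/\|v'\|\big)=\operatorname{sign}(s-s')\,x^*(h)/\|v'\|.
\]
Letting $s'\to s$ from either side, we see that $\Lambda h$ is discontinuous when $x^*(h)\neq0$. So no such $\Lambda$ exists.\epf

For $m\in\{2,3\}$ we have to reach the critical exponent $q=(m+1)/2$. The next lemma is the main step. The natural candidate $\mu(\xi)=\|\xi\|^q$ misses its conclusion by a logarithmic factor, and we correct it by a recursion in the dual variables. For a sequence $\xi$, let $P_j\xi=(\xi_1,\dots,\xi_{j-1},0,0,\dots)$.

\begin{lm}\label{key}
Let $q\in\{3/2,2\}$. There is a convex function $\mu$ on $\ell^q$, with $0\leq\mu(P_j\xi)\leq\mu(\xi)\leq\|\xi\|^q$ for all $\xi$ and $j$, such that every finitely supported $\xi$ with $\|\xi\|<1/16$ satisfies
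\[
\sum_{j\in J(\xi)}|\xi_j|^{q-1}\leq12,\qquad\text{where }J(\xi)=\Big\{j\mid\mu(P_j\xi)+\frac{|\xi_j|}{48}>\mu(\xi)\Big\}.
\]
\end{lm}

\pf Put $s=1/(q-1)\in\{2,1\}$, so that $s+1=sq$ is the exponent conjugate to $q$. For $0\leq t\leq1/4$ and $c\geq0$ define
\[
\Gamma(t,c)=c+t^{s+1}+(t^s-c)_+^q.
\]
This is a $C^1$ function with $\Gamma(0,c)=c$, and its partial derivatives satisfy
\begin{equation}\label{der}
0\leq\Gamma_t(t,c)\leq6t^s,\qquad\Gamma_c(t,c)=1-q(t^s-c)_+^{1/s}\in[1/2,1].
\end{equation}

We claim that $\Gamma(w^{2/3},c)$ is convex in $(w,c)$. For $s=2$ it equals $c+w^2+(w^{4/3}-c)_+^{3/2}$, and the claim is clear. For $s=1$ it equals $c+w^{4/3}+L_+^2$, where $L=w^{2/3}-c$. Let $w>0$. Where $L<0$ the Hessian is obviously positive semidefinite. Where $L>0$ it equals
\[
2\nabla L\,\nabla L^{\top}+\operatorname{diag}\big(\tfrac49cw^{-4/3},0\big),
\]
which is again positive semidefinite. The function is $C^1$ for $w>0$, and a segment meets the curve $L=0$ at most twice. This proves the claim for $w>0$, and by continuity for $w\geq0$.

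Let $\Theta$ be the set of finitely supported sequences with entries in $[0,1/4]$. For $\theta\in\Theta$ put $c_j(\theta)=0$ for $j$ beyond the support, and then, going backwards,
\[
c_j(\theta)=\Gamma(\theta_j,c_{j+1}(\theta)).
\]
By (\ref{der}), the claim and induction, $c_j$ is nondecreasing in each variable and is a convex function of $(\theta_i^{3/2})_i$. Hence it is also convex in $\theta$. Moreover, $c_j(0)=0$ and $c_1(\theta)\geq\sum_i\theta_i^{s+1}$. Define
\[
\mu(\xi)=\sup_{\theta\in\Theta}\Big(\sum_i\theta_i|\xi_i|-c_1(\theta)\Big).
\]
This function is convex, nonnegative and nondecreasing in each $|\xi_i|$. Since $t|\xi_i|-t^{s+1}\leq|\xi_i|^q$ for $t\geq0$, we have $\mu(\xi)\leq\|\xi\|^q$.

Now let $\|\xi\|<1/16$, with $\xi$ supported in $\{1,\dots,n\}$. We may assume that $\xi\geq0$. Note that $J(\xi)\subset\{1,\dots,n\}$. By monotonicity and compactness, the supremum is attained at some $\theta$ supported in $\{1,\dots,n\}$. From
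\[
\|\theta\|_{s+1}^{s+1}\leq c_1(\theta)\leq\sum_i\theta_i\xi_i\leq\|\theta\|_{s+1}\|\xi\|
\]
we get $\theta_i<1/4$ for all $i$. The optimality conditions therefore read $\xi_i\leq\partial c_1/\partial\theta_i$, with equality when $\theta_i>0$. Put
\[
\pi_j=\prod_{i<j}\Gamma_c(\theta_i,c_{i+1}(\theta)),
\]
so that $1=\pi_1\geq\pi_2\geq\dots>0$. By the chain rule, $\partial c_1/\partial\theta_i=\pi_j\,\partial c_j/\partial\theta_i$ for $i\geq j$. Using (\ref{der}), and then the convexity of $c_j$, we obtain for $j\leq n$
\begin{equation}\label{opt}
\xi_j\leq6\pi_j\theta_j^s,\qquad\sum_{i\geq j}\theta_i\xi_i=\pi_j\sum_{i\geq j}\theta_i\frac{\partial c_j}{\partial\theta_i}(\theta)\geq\pi_jc_j(\theta)\geq\pi_jc_{j+1}(\theta).
\end{equation}

Let $\theta'$ be a maximizer for $P_j\xi$ supported in $\{i\mid i<j\}$, and put
\[
\theta_i''=\Big(\frac{\theta_i^{3/2}+(\theta_i')^{3/2}}2\Big)^{2/3}.
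\]
Then $c_1(\theta'')\leq\frac12(c_1(\theta)+c_1(\theta'))$. Also $\theta_i''\geq\frac12(\theta_i+\theta_i')$ for all $i$, and $\theta_i''=2^{-2/3}\theta_i\geq\frac58\theta_i$ for $i\geq j$. Testing the definition of $\mu(\xi)$ with $\theta''$ gives
\[
\mu(\xi)\geq\tfrac12\mu(\xi)+\tfrac12\mu(P_j\xi)+\tfrac18\sum_{i\geq j}\theta_i\xi_i.
\]
By (\ref{opt}), it follows that $\mu(\xi)-\mu(P_j\xi)\geq\frac14\pi_jc_{j+1}(\theta)$.

Suppose that $j\in J(\xi)$. Then $\frac14\pi_jc_{j+1}(\theta)<\xi_j/48\leq\frac18\pi_j\theta_j^s$, that is, $c_{j+1}(\theta)<\theta_j^s/2$. Since $q2^{-1/s}\geq1$, relation (\ref{der}) yields $\pi_{j+1}\leq(1-\theta_j)\pi_j$. Hence $\pi_{j+1}^{1/s}\leq(1-\theta_j/2)\pi_j^{1/s}$, and by (\ref{opt}),
\[
\xi_j^{q-1}=\xi_j^{1/s}\leq6\pi_j^{1/s}\theta_j\leq12\big(\pi_j^{1/s}-\pi_{j+1}^{1/s}\big).
\]
Summing over $j\in J(\xi)$ completes the proof.\epf

\begin{thm}\label{rough}
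Let $m\in\{2,3\}$, and suppose that there is a noncompact bounded operator from $X$ to $\ell^{(m+1)/2}$. Then, for every $K$, there is a strongly admissible map $F:B(0,1)\rightrightarrows\R^m$ which is nowhere Fr\'{e}chet differentiable. In fact, at every point some scalarization $f_v$ fails to be Fr\'{e}chet differentiable.
\end{thm}

\pf Put $q=(m+1)/2$ and let $T_0:X\to\ell^q$ be noncompact. The norms $\|T_0^*(I-P_n)\|$ are bounded away from $0$. So there are disjointly supported unit vectors $g_j\in(\ell^q)^*$ with $\inf_j\|T_0^*g_j\|>0$. By H\"{o}lder's inequality, $x\mapsto(g_j(T_0x))_j$ is a bounded operator into $\ell^q$. After scaling it, we have $T\in B(X,\ell^q)$, $\delta>0$ and $h_j\in S_X$ such that
\[
\|T\|\leq1/16,\qquad|(Th_j)_j|\geq\delta,\quad\forall j.
\]

Let $Q\subset\R^{m-1}$ be the closed ball of radius $2$ centered at $0$, and let $(u_j)$ be a dense sequence in $Q$. With $\mu$ from Lemma \ref{key}, put $\beta_j(\xi)=\mu(P_j\xi)+|\xi_j|/48$. The convex function $\mu$ is bounded on bounded sets, hence Lipschitz on them. We claim that for every $\xi$ with $\|\xi\|<1/16$ there is $u\in Q$ such that
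\begin{equation}\label{free}
\beta_j(\xi)-\|u-u_j\|^2\leq\mu(\xi),\qquad\forall j.
\end{equation}
Let $\xi$ first be finitely supported. The $j$-th inequality can fail only if $j\in J(\xi)$ and $u\in B(u_j,r_j)$, where $r_j=(|\xi_j|/48)^{1/2}$. Since $(m-1)/2=q-1$, Lemma \ref{key} gives
\[
\sum_{j\in J(\xi)}r_j^{m-1}\leq12\cdot48^{-(m-1)/2}<2^{m-1}.
\]
By comparison of volumes, these balls do not cover $Q$, which proves the claim in this case. For general $\xi$, take a cluster point of the points $u$ obtained for $P_n\xi$, $n\geq1$.

Apply Lemma \ref{env} on $U=B(0,1)$ with $b_j=\beta_j\circ T$. Fix $x\in U$, put $\xi=Tx$, and take $u$ as in (\ref{free}). By (\ref{sand}), $\varphi_u(x)\leq\mu(\xi)$. For $0<r<1-\|x\|$, the convexity of $\mu$ and the choice of $h_j$ give
\[
b_j(x+rh_j)+b_j(x-rh_j)\geq2\mu(P_j\xi)+\delta r/24.
\]
The lower bound in (\ref{sand}) now shows that
\[
\Delta\varphi_u(x,rh_j)\geq\delta r/24+2\big(\mu(P_j\xi)-\mu(\xi)\big)-16\|u-u_j\|.
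\]
Let $j\to\infty$ along a subsequence with $u_j\to u$. We get $\sup_{h\in S_X}\Delta f_{v(u)}(x,rh)\geq\delta r/24$ for all small $r$. So $f_{v(u)}$ is not Fr\'{e}chet differentiable at $x$.\epf

For separable $X$, the map just constructed is still generically G\^{a}teaux differentiable, by Theorem \ref{mazur}. We now collect the results for the classical spaces.

\begin{cor}\label{table}
Let $K\subset\R^m$ be any pointed closed convex cone. For each space below, all admissible maps from open convex subsets of $X$ to $\R^m$ are generically Fr\'{e}chet differentiable if and only if the stated condition holds.
\[
\begin{array}{l|l}
X&\text{condition}\\\hline
\R^n,\ c_0&m\leq3\\
\ell^p,\ 1<p<\infty&m\leq3\text{ and }m<2p-1\\
L^p[0,1],\ 1<p<\infty&m<2\min\{p,2\}-1\\
\text{an infinite dimensional Hilbert space}&m\leq2
\end{array}
\]
When it fails, some strongly admissible map on $B(0,1)$ is nowhere Fr\'{e}chet differentiable.
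\end{cor}

\pf We use the following standard facts (see \cite{JLPS}). The modulus $\bar\rho_X$ vanishes on $(0,1]$ for $\R^n$ and $c_0$, and equals $(1+t^p)^{1/p}-1$ for $\ell^p$. It is at most twice the usual modulus of smoothness, so it is $O(t^{\min\{p,2\}})$ for $L^p$ and $O(t^2)$ for Hilbert spaces. Theorem \ref{asplund} now gives sufficiency.

For $m=1$ all the conditions hold, and for $m\geq4$ necessity is Theorem \ref{four}. For $m\in\{2,3\}$ it follows from Theorem \ref{rough}. Indeed, the inclusion $\ell^r\to\ell^q$ is noncompact for $r\leq q$, the space $\ell^{\min\{p,2\}}$ is isomorphic to a complemented subspace of $L^p[0,1]$, and $\ell^2$ is complemented in every infinite dimensional Hilbert space.\epf

\begin{rmk}
We do not claim that the hypotheses of Theorems \ref{asplund} and \ref{rough} exhaust all Asplund spaces. For $m\in\{2,3\}$, a characterization valid for arbitrary Banach spaces is left open.
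\end{rmk}

\section{The exact sum rule}

The convex sum rule of \cite[Proposition 3.13]{DF} splits a subgradient of $F+G$ after scalarization, separately for each $v\in K^+$. We can now say when the subgradient itself splits at most points. Consider the equality
\begin{equation}\label{sum}
\partial_R(F+G)(x)=\partial_RF(x)+\partial_RG(x).
\end{equation}

\begin{pr}
Let $X$ be separable.

(i) If $m\leq3$ and $F:U\rightrightarrows\R^m$ is admissible, then there is a meager set, null when $\dim X<\infty$, outside which (\ref{sum}) holds for all admissible maps $G$ on $U$.

(ii) If $m\geq4$, there is an admissible map $F$ on $B(0,1)$ such that, at every point $x$, (\ref{sum}) fails for some admissible $G$.
\end{pr}

\pf (i) The inclusion $\supset$ always holds. By Theorem \ref{mazur}, it suffices to prove the converse at a point $x$ where $\sigma_F$ has a G\^{a}teaux derivative $\Lambda_0$. Let $\Lambda\in\partial_R(F+G)(x)$ and $x+h\in U$. For $0<r<1$, convexity gives
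\[
\sigma_G(x+h)-\sigma_G(x)\geq\frac{\sigma_G(x+rh)-\sigma_G(x)}r\geq\Lambda h-\frac{\sigma_F(x+rh)-\sigma_F(x)}r.
\]
Letting $r\downarrow0$ shows that $\Lambda-\Lambda_0\in\partial_RG(x)$, while $\Lambda_0\in\partial_RF(x)$.

(ii) Take $F$ from Theorem \ref{four}, and let $L$ be a Lipschitz constant of $\sigma_F$. Given $x$, the map $G(x')=L(2-\|x'-x\|)D_Y$ is admissible on $B(0,1)$, and $\sigma_G(x')$ is the constant function $L\|x'-x\|-2L$. Thus $0\in\partial_R(F+G)(x)$, whereas the right-hand side of (\ref{sum}) is empty.\epf

\begin{thebibliography}{99}

\bibitem{BJ} H.T. Banks, M.Q. Jacobs, A differential calculus for multifunctions, Journal of Mathematical Analysis and Applications, 29 (1970), 246--272.

\bibitem{Ba} S.M. Bates, Toward a precise smoothness hypothesis in Sard's theorem, Proceedings of the American Mathematical Society, 117 (1993), 279--283.

\bibitem{Bo} J.M. Borwein, Continuity and differentiability properties of convex operators, Proceedings of the London Mathematical Society, 44 (1982), 420--444.

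\bibitem{DQ} A. Daniilidis, M. Quincampoix, Extending Rademacher theorem to set-valued maps, arXiv:2212.06690.

\bibitem{DF} M. Durea, E.-A. Florea, Subdifferential calculus and ideal solutions for set optimization problems, arXiv preprint, November 2023.

\bibitem{DF2} M. Durea, E.-A. Florea, Cone-compactness of a set and applications to set-equilibrium problems, Journal of Optimization Theory and Applications, 200 (2024), 1286--1308.

\bibitem{DF3} M. Durea, E.-A. Florea, Conic cancellation laws and some applications, arXiv:2307.07185.

\bibitem{DS} M. Durea, R. Strugariu, Directional derivatives and subdifferentials for set-valued maps applied to set optimization, Journal of Global Optimization, 85 (2023), 687--707.

\bibitem{Ho} L. H\"{o}rmander, Sur la fonction d'appui des ensembles convexes dans un espace localement convexe, Arkiv f\"{o}r Matematik, 3 (1955), 181--186.

\bibitem{JLPS} W.B. Johnson, J. Lindenstrauss, D. Preiss, G. Schechtman, Almost Fr\'{e}chet differentiability of Lipschitz mappings between infinite-dimensional Banach spaces, Proceedings of the London Mathematical Society, 84 (2002), 711--746.

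\bibitem{Ki} N.K. Kirov, Generic Fr\'{e}chet differentiability of convex operators, Proceedings of the American Mathematical Society, 94 (1985), 97--102.

\bibitem{LR} D.G. Larman, C.A. Rogers, Increasing paths on the one-skeleton of a convex body and the directions of line segments on the boundary of a convex body, Proceedings of the London Mathematical Society, 23 (1971), 683--698.

\bibitem{LPT} J. Lindenstrauss, D. Preiss, J. Ti\v{s}er, Fr\'{e}chet Differentiability of Lipschitz Functions and Porous Sets in Banach Spaces, Princeton University Press, 2012.

\bibitem{PZ} D. Pavlica, L. Zaj\'{\i}\v{c}ek, On the directions of segments and $r$-dimensional balls on a convex surface, Journal of Convex Analysis, 14 (2007), 149--167.

\bibitem{Ph} R.R. Phelps, Convex Functions, Monotone Operators and Differentiability, 2nd edition, Lecture Notes in Mathematics 1364, Springer, Berlin, 1993.

\bibitem{Ra} H. R\aa dstr\"{o}m, An embedding theorem for spaces of convex sets, Proceedings of the American Mathematical Society, 3 (1952), 165--169.

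\bibitem{VZ} L. Vesel\'{y}, L. Zaj\'{\i}\v{c}ek, On the differentiability of saddle and biconvex functions and operators, Journal of Convex Analysis, 27 (2020), 705--731.

\bibitem{Vi} R.A. Vitale, $L_p$ metrics for compact, convex sets, Journal of Approximation Theory, 45 (1985), 280--287.

\bibitem{Wh} H. Whitney, A function not constant on a connected set of critical points, Duke Mathematical Journal, 1 (1935), 514--517.

\end{thebibliography}

\end{document}
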